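# Can one forecast price every acquisition? Optimal rates and hardness for task-agnostic two-stage classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage classifier observes features $x$ and decides whether to pay for further features $z$. It can be trained end to end for a given loss and price. Alternatively, a probabilistic model can be trained once, and each user can apply the Bayes rule to its forecasts. For binary prediction without acquisition, the theory of omniprediction shows that the second approach loses essentially nothing, even under misspecification. We prove that a single acquisition decision ends this equivalence. For a benchmark class of dimension $d$ and $n$ examples, the optimal regret of a forecaster serving all losses and prices is $\sqrt{d/n}+n^{-2/5}$, up to logarithms, for every fixed number of stages greater than one. Task-aware training attains $\sqrt{d/n}$. The computational gap is superpolynomial, even against a short, explicit list of benchmark classifiers. This holds under the noisy parity assumption, and unconditionally for statistical query learners. With many second-stage models, a similar gap appears for the ordinary zero-one loss when only the prices are unknown.

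## 1 Introduction

Regol et al. [2025] show that the optimal two-stage classifier acquires $z$ when the expected future gain exceeds its cost. This rule suggests two ways to build a system.

The first, which they pursue, is *task-aware*. One fixes the loss and the cost, then trains the classifiers and the decision module together.

The second is *task-agnostic*. One learns to forecast the label and how much $z$ will reveal about it, and each user computes an expected gain from that forecast. This is attractive because prices change and users attach different penalties to errors. Acquisition by planning in a learned generative model works this way.

With exact probabilities, the second approach is optimal. With finite data, a reasonable goal is to match, for every user, the best classifier in a benchmark class. In one-stage binary prediction this goal is called omniprediction, and it is about as easy as learning for a single loss. One might therefore expect that a well-trained forecaster makes task-aware training unnecessary in two stages too.

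We show that it does not. The obstruction applies to every architecture and training objective. It is present even when both label posteriors are known and only the expected future gain must be learned.

Our contributions are:

1. We formulate omniprediction with costly acquisition and construct a forecaster with regret $\widetilde O(\sqrt{d/n}+n^{-2/5})$. It handles any fixed number of stages and assumes nothing about the distribution.
2. We prove that the term $n^{-2/5}$ is necessary, already for two stages and $d=2$. Regret $\varepsilon$ then requires order $\varepsilon^{-5/2}$ examples, whereas task-aware training needs order $\varepsilon^{-2}$.
3. We prove superpolynomial computational separations between the two approaches, one for unknown losses and one for unknown prices alone.

## 2 Related Work

Regol et al. [2025] give a consistent hinge surrogate for joint two-stage training and rule out one cross-entropy analogue. Liu et al. [2026] extend the positive result to several models. Jitkrittum et al. [2023] study when confidence-based deferral agrees with the optimal rule for fixed classifiers. These works analyze particular losses or deferral rules. Our lower bounds cover all methods that produce a shared forecast.

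Omnipredictors were introduced by Gopalan et al. [2022]. For binary labels, Okoroafor et al. [2025] obtain nearly the single-loss rate, and Noarov and Roth [2026] study optimal deterministic predictors. A central tool is the decomposition of proper losses into threshold losses [Schervish, 1989; Kleinberg et al., 2023]. An acquisition decision is not linear in the loss, so guarantees for threshold losses no longer extend to their mixtures. Related distributional forecasts appear in omniprediction for regression [Gopalan et al., 2024b] and higher-order calibration [Ahdritz et al., 2025]. Neither has an acquisition step.

Our upper bound uses the indistinguishability approach of Gopalan et al. [2023] and the minimax method of Lee et al. [2022]. We add nested forecasts and a perturbation that smooths every user's acquisition decision at once.

The closest negative result we know is that of Gopalan et al. [2024a], who relate the auditing of multiclass decision calibration to agnostic learning of halfspaces. Calibration is one route to low regret, so hardness of auditing it leaves other routes open. We bound regret itself. Our reduction uses the correlation between parities and thresholds, as in Kalai et al. [2008].

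## 3 The task-agnostic acquisition problem

An example is $(x_1,\dots,x_T,y)$, where $y\in\{0,1\}$ and each $x_t$ determines $x_{t-1}$. For two stages, $x_1=x$ and $x_2=(x,z)$. Training examples are i.i.d. and fully observed. We treat $T$ as a constant and make the usual measurability assumptions.

A **task** $\tau=(w,c)$ consists of prices $c_1,\dots,c_{T-1}\in[0,1]$ and a measure $w$ on $(0,1)$ of mass at most $2$. The loss of reporting $p\in[0,1]$ is

$$
\ell_w(p,y)=\int\big[(1-\theta)y+(\theta-y)\mathbb 1[p>\theta]\big]\,dw(\theta).
\tag{1}
$$

The integrand charges $\theta$ for a false positive and $1-\theta$ for a false negative. Any user who has finitely many actions with losses in $[0,1]$, and who acts optimally for $p$, has a loss of this form, up to tie-breaking and a term depending only on $y$ [Schervish, 1989].

A **multi-stage classifier** $f$ has reports $f_t(x_t)\in[0,1]$ and a stopping stage $\rho$, where $\{\rho\le t\}$ is determined by $x_t$. Its risk is

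$$
R_\tau(f)=\mathbb E\Big[\sum_{t<\rho}c_t+\ell_w(f_\rho(x_\rho),y)\Big].
$$

For $T=2$, write $r(x)=\mathbb 1[\rho=2]$. Taking $w=2\delta_{1/2}$ gives the loss $\ell_{01c}$ of Regol et al. [2025].

Fix a benchmark class $\mathcal H$. Let $\mathcal S_t$ consist of the sets $\{\rho>t\}$ and $\{\rho=t,\ f_t>\theta\}$, over $f\in\mathcal H$ and $\theta\in\mathbb R$. The class has **dimension** at most $d\ge1$ if every $\mathcal S_t$ has VC dimension at most $d$.

By (1) and VC uniform convergence, empirical risks are within $O(\sqrt{d/n})$ of true risks in expectation, uniformly over tasks and classifiers. Task-aware empirical risk minimization therefore has regret $O(\sqrt{d/n})$.

### 3.1 The plug-in solution

A stage-$T$ **forecast** is a number in $[0,1]$. For $t<T$, a stage-$t$ forecast is a finitely supported distribution over stage-$(t+1)$ forecasts. Its mean $m(\mu)\in[0,1]$ is obtained by repeated averaging. We write $\langle\mu,V\rangle$ for the expectation of $V$ under $\mu$.

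Extend (1) affinely to $y\in[0,1]$ and put

$$
L_w(p)=\ell_w(p,p)=\min_q\ell_w(q,p).
$$

This function is concave and $2$-Lipschitz. It takes values in $[0,1/2]$ and vanishes at $0$ and $1$. Starting from $V_T=L_w$, define

$$
C_t(\mu)=c_t+\langle\mu,V_{t+1}\rangle,
\qquad
V_t(\mu)=\min\{L_w(m(\mu)),\,C_t(\mu)\}.
$$

A **forecaster** $F$ issues a stage-$t$ forecast $\mu_t$ from $x_t$, without knowing the task. It may use randomness shared across stages. The user continues if $t<T$ and $C_t(\mu_t)<L_w(m(\mu_t))$, and otherwise reports $m(\mu_t)$. Let $R_\tau(F)$ be the resulting risk, and define

$$
\operatorname{Reg}(F)=\sup_\tau\Big[R_\tau(F)-\inf_{f\in\mathcal H}R_\tau(f)\Big].
$$

For two stages, the user acquires $z$ exactly when $G_w(\mu_1)>c$, where

$$
G_w(\mu)=\int\kappa_\mu(\theta)\,dw(\theta),
\qquad
\kappa_\mu(\theta)=\langle\mu,(\theta-\cdot)_+\rangle-(\theta-m(\mu))_+\ge0.
\tag{2}
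$$

This is the rule of Regol et al. [2025, Lemma 3.1], with a forecast in place of the true law of the second-stage posterior.

## 4 The proposed forecaster

**Theorem 4.1.** *For every $T$ there is a constant $C$ with the following property. For every class of dimension at most $d$ and every $n\ge4$, there is a learner whose output satisfies, under every distribution,*

$$
\mathbb E\operatorname{Reg}(F)\le C\left(\sqrt{\frac{d\log n}{n}}+n^{-2/5}\log n\right).
$$

The proof is in Appendix A.1 and has three steps.

1. We mix each forecast with a small, random amount of perfect information. Every user's continuation probability then becomes Lipschitz in the normalized task.
2. We learn forecasts whose errors nearly cancel on the inputs selected by any user or benchmark classifier.
3. A telescoping identity converts this cancellation into a regret bound.

The exponent $2/5$ comes from the metric entropy of concave functions.

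### 4.1 A matching lower bound

**Theorem 4.2.** *There are a two-stage class of dimension at most $2$ and a constant $c_*>0$ such that, for all large $n$ and every learner, some distribution gives*

$$
\mathbb E\operatorname{Reg}(F)\ge c_*n^{-2/5}.
$$

*This holds even if the learner is given $\Pr(y=1\mid x)$ and $\Pr(y=1\mid x,z)$.*

The proof is in Appendix A.3. Simple tasks force the forecasts to distinguish $k$ types of input. Mixtures of these tasks can then tilt acquisition toward any subset of the types, although the benchmark contains only threshold rules. Unless the learner estimates the value of acquisition on each type to accuracy about $k^{-2}$, some user buys on the wrong subset. That estimation takes about $k^5$ examples.

Adding uninformative stages at price $1$ extends the bound to all $T\ge2$. The classical $\sqrt{d/n}$ lower bound for classification also applies. Thus, for $T\ge2$ and $2\le d\le n$, the optimal worst-case regret over classes of dimension at most $d$ is

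$$
\widetilde\Theta\big(\sqrt{d/n}+n^{-2/5}\big).
$$

## 5 Computational separations

Consider examples $(x,b)$ with $x$ uniform on $\{0,1\}^k$. In the *null* case, $b$ is an independent fair bit. In the *planted* case,

$$
\Pr(b=1\mid x)=\tfrac12+\tfrac14\chi_S(x),
\qquad
\chi_S(x)=(-1)^{\sum_{j\in S}x_j},
$$

for an unknown nonempty set $S$.

The **noisy parity assumption** states that no polynomial-time algorithm distinguishes the null case from every planted case with success probability $2/3$ [Blum et al., 1993]. The stronger **sparse noisy parity assumption** states the same when $|S|=\lfloor\log_2k\rfloor$.

Call a learner *efficient* if training it and sampling an explicit forecast both take time $\operatorname{poly}(k)$. A *statistical query learner* may take any amount of time, but accesses the data only through $\operatorname{poly}(k)$ expectations of $[-1,1]$-valued functions, each with adversarial error $1/\operatorname{poly}(k)$.

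**Theorem 5.1.** *There are explicit classes of $k+2$ two-stage classifiers for which no efficient learner guarantees $\mathbb E\operatorname{Reg}(F)\le k^{-7}$, under the noisy parity assumption. Unconditionally, no statistical query learner guarantees it for all large $k$.*

A task-aware learner needs only to compare $k+2$ empirical risks. The proof is in Appendix A.4.

### 5.1 Zero-one version

Now fix the zero-one loss, and let the user buy at most one of $k$ features $z_1,\dots,z_k$. This is the multi-classifier setting of Regol et al. [2025, Appendix A.7].

A **price-agnostic router** outputs estimated gains $g_j(x)\in[0,1]$. Given prices $c\in[0,1]^k$, it buys a feature maximizing $g_j(x)-c_j$ if that maximum is positive. Its final classifiers may be arbitrary. Regret is now the supremum over prices only.

**Theorem 5.2.** *There are explicit classes of $k+1$ classifiers for which no efficient learner of a price-agnostic router guarantees expected regret at most $k^{-4}$, under the sparse noisy parity assumption. Unconditionally, no statistical query learner guarantees it for all large $k$.*

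The proof is in Appendix A.5.

## 6 Conclusion and Limitations

One forecaster can serve all acquisition tasks without a realizability assumption. Doing so, however, can require polynomially more data and superpolynomially more computation than training for a known task. This gives a reason for cost-aware joint training that does not depend on the choice of surrogate.

**Limitations.** We treat binary labels, and the statistical bounds match only up to logarithms. The forecaster in Theorem 4.1 is randomized and is not efficient. Theorems 4.2 and 5.1 use tasks with many actions, while Theorem 5.2 uses many purchasable features. All the lower bounds are worst-case statements about acting on a shared forecast. They do not restrict a model that takes the task as an input.

## A Appendix

### A.1 Proof of Theorem 4.1

We begin with a weighted form of the standard minimax calibration argument.

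**Lemma A.1.** *Let $\Omega$ be finite and let $\mathcal R$ be any set of rules. Consider finitely many functions $g:\mathcal R\times\Omega\to[-b_g,b_g]$, with positive weights $p_g$ summing to at most one. Suppose that for every distribution $Q$ on $\Omega$, some rule has $\mathbb E_Qg\le0$ for all $g$. From $n$ i.i.d. examples, one can construct a mixture of rules such that, with probability at least $1-\delta$, every $g$ satisfies*

$$
\mathbb Eg\le4b_g\sqrt{\log(2/(p_g\delta))/n}.
$$

*Proof.* Extend each $g$ linearly to mixtures. Set

$$
W_{g,0}=p_g,
\qquad
\lambda_g=b_g^{-1}\min\Big\{\tfrac12,\sqrt{\log(2/p_g)/n}\Big\}.
$$

Before example $i$, choose a finite mixture $M_i$ such that

$$
\sum_gW_{g,i-1}\lambda_g\,g(M_i,\omega)\le1/n
\quad\text{for all }\omega\in\Omega.
$$

Such a mixture exists by the hypothesis and the minimax theorem, since $\Omega$ is finite. After seeing $\omega_i$, put

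$$
W_{g,i}=W_{g,i-1}\big(1+\lambda_g\,g(M_i,\omega_i)\big).
$$

The total weight never exceeds $2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$
\frac1n\sum_i g(M_i,\omega_i)\le2b_g\sqrt{\log(2/p_g)/n}.
$$

If the minimum defining $\lambda_g$ equals $1/2$, this inequality is trivial.

By Azuma–Hoeffding, the corresponding average of population means exceeds the left side by at most $b_g\sqrt{2\log(1/(p_g\delta))/n}$, except with probability $p_g\delta$. Take a union bound and output the average of the $M_i$. ∎

In the rest of this proof, constants depend only on $T$. Let $\epsilon=1/\lceil n^{2/5}\rceil$, and define

$$
\Gamma=\{\epsilon/2,\,3\epsilon/2,\dots,1-\epsilon/2\},
\qquad
I=[\epsilon/2,\,1-\epsilon/2].
$$

Call a forecast *regular* if it and all forecasts nested in it have means in $\Gamma$. Write $[p]$ for the forecast that remains equal to $p$ with certainty.

**Finite covers.** Use half the sample to select one set of $\mathcal S_t$ for each trace on that half. By Sauer's lemma and VC uniform convergence, this gives a family $\mathcal B_t$ of size at most $(n+1)^d$ with the following property. With probability $1-O(1/n)$, every set in $\mathcal S_t$ differs from its representative on probability mass $O(\sqrt{d\log n/n})$.

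The *type* of $x_t$ records membership of $x_s$ in every set of $\mathcal B_s$, for all $s\le t$. A *rule* assigns a regular forecast $\mu_t$ to each type at each stage. Let $\Omega$ be the finite set of pairs (type of $x_T$, label), and write $m_t=m(\mu_t)$.

**Step 1: perturbing the forecasts.** The forecaster draws a rule from a mixture chosen below. At stage $T$ it issues $\mu_T$. At stage $t<T$ it draws an independent uniform $\xi_t\in[0,1]$ and issues

$$
\tilde\mu_t=(1-\epsilon)\mu_t+\epsilon\xi_t\,\delta_{[1/2]}+\frac{\epsilon(1-\xi_t)}2\big(\delta_{[0]}+\delta_{[1]}\big).
$$

Its mean $\tilde m_t=(1-\epsilon)m_t+\epsilon/2$ does not depend on $\xi_t$. Put $\tilde m_T=m_T$.

A user with $w=0$ never pays and has no regret. For any other user, the probability of continuing at stage $t$ is

$$
s_t=\operatorname{clip}_{[0,1]}\left(\frac{L_w(\tilde m_t)-c_t-(1-\epsilon)\langle\mu_t,V_{t+1}\rangle}{\epsilon L_w(1/2)}\right).
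\tag{3}
$$

Normalize the task by setting

$$
\bar L=\frac{L_w}{L_w(1/2)},
\qquad
\bar V_t=\frac{V_t}{L_w(1/2)},
\qquad
\bar c_t=\min\Big\{2,\frac{c_t}{L_w(1/2)}\Big\}.
$$

Concavity gives $0\le\bar L\le2$, so capping the prices changes neither $\bar V_t$ nor $s_t$.

Measure the distance between normalized tasks by

$$
\sup_I|\bar L-\bar L'|+\sum_t|\bar c_t-\bar c'_t|.
$$

On regular forecasts, backward induction shows that $\bar V_t$ is $1$-Lipschitz in this distance. By (3), $s_t$ is $O(1/\epsilon)$-Lipschitz.

Bronshtein [1976] shows that uniformly bounded, uniformly Lipschitz concave functions on $[0,1]$ have a sup-norm $\eta$-net of log-size $O(\eta^{-1/2})$. Cover $I$ by $O(\log n)$ intervals of the form $[a,2a]$ or $[1-2a,1-a]$, with $a\le1/4$. On each interval, $\bar L$ has slope at most $2/a$ in absolute value, so this result applies after rescaling. Including a grid for the prices, the normalized tasks have $\eta$-nets of log-size

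$$
O(\eta^{-1/2}\log n).
\tag{4}
$$

**Step 2: making forecast errors cancel.** Set $\pi_0=1$, $\pi_t=s_1\cdots s_t$ for $1\le t<T$, and $\pi_T=0$. For $t<T$, define

$$
D_t=V_{t+1}(\mu_{t+1})-\langle\mu_t,V_{t+1}\rangle,
\qquad
\bar D_t=D_t/L_w(1/2).
$$

For $B\in\mathcal B_t$ and $v\in\Gamma$, consider the tests

$$
\mathbb 1_B\,(y-m_t),\qquad
\mathbb 1_B\,\bar D_t,\qquad
\pi_t\bar D_t,\qquad
(\pi_{t-1}-\pi_t)\mathbb 1[m_t\ge v](y-m_t).
\tag{5}
$$

They form $\exp(O(d\log n))$ families indexed by the task. Each test is bounded by $2$ and is $O(1/\epsilon)$-Lipschitz in the normalized task.

For every distribution $Q$ on $\Omega$, one rule gives all these tests absolute mean $O(\epsilon)$. To construct it, let $\mu_T$ be the grid point nearest to the conditional mean of $y$. Working backward, start from the conditional law of $\mu_{t+1}$ given the type of $x_t$. Move its mean to a grid point by mixing in the constant forecast at the farther endpoint of $\Gamma$. This shifts the mean by at most $\epsilon$ and needs mixing weight at most $4\epsilon$.

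Conditionally on the type of $x_t$, both $y-m_t$ and $\bar D_t$ now have absolute mean $O(\epsilon)$. Their multipliers in (5) are determined by that type, which proves the claim.

We next chain over tasks. Take nets of radii $\epsilon2^{-j}$, for $0\le j\le J=\lceil\log_2(1/\epsilon)\rceil$. Each test is the sum of a level-zero test, $J$ successive differences, and a remainder of size $O(\epsilon)$. A level-$j$ term has magnitude $O(2^{-j})$.

Apply Lemma A.1 on the second half of the sample to both signs of all these terms, after subtracting a sufficiently large multiple of $\epsilon$ from each. The claim above verifies the hypothesis of the lemma. The magnitudes remain $O(2^{-j})$ because $2^{-j}\ge\epsilon/2$.

Give each level total weight $1/(J+1)$, divided equally among its terms, and take $\delta=1/n$. By (4), with probability at least $1-1/n$, every test in (5) has absolute population mean at most

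$$
O(\epsilon\log n)+C\sum_{j=0}^J2^{-j}\sqrt{\frac{(d+\epsilon^{-1/2}2^{j/2})\log n}{n}}=O(\beta),
$$

where $\beta=\sqrt{d\log n/n}+n^{-2/5}\log n$. The covers extend this bound to all $B\in\mathcal S_t$.

**Step 3: comparing risks.** In this step, evaluate $V_t$ and $C_t$ at the unperturbed $\mu_t$. For any stopping stage $\rho$ and report $p$, telescoping gives

$$
\begin{aligned}
\sum_{t<\rho}c_t+\ell_w(p,y)
={}&V_1+\Big[\sum_{t<\rho}(C_t-V_t)+\ell_w(p,m_\rho)-V_\rho\Big]\\
&+\sum_{t<\rho}D_t+(y-m_\rho)\int\big(1-\theta-\mathbb 1[p>\theta]\big)\,dw(\theta).
\end{aligned}
\tag{6}
$$

The bracket is always nonnegative. For a benchmark classifier, the first two tests in (5) bound the absolute mean of the second line by $O(\beta)$. Hence

$$
R_\tau(f)\ge\mathbb EV_1-O(\beta).
$$

Now consider the plug-in user. The perturbation changes each of $C_t$ and $L_w(m_t)$ by at most $\epsilon$, and $\ell_w(\tilde m_t,m_t)\le L_w(m_t)+\epsilon$. The bracket is therefore $O(\epsilon)$.

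Averaging over the $\xi_t$ replaces $\mathbb 1[\rho>t]$ by $\pi_t$ and $\mathbb 1[\rho=t]$ by $\pi_{t-1}-\pi_t$. Each event $\{\tilde m_t>\theta\}$ is empty or equals $\{m_t\ge v\}$ for some $v\in\Gamma$, and $v=\epsilon/2$ gives the whole space. The last two tests in (5) thus control the second line of (6), giving

$$
R_\tau(F)\le\mathbb EV_1+O(\beta).
$$

Both bounds hold for all tasks simultaneously. On the failure event, which has probability $O(1/n)$, regret is at most $T+2$. ∎

### A.2 A lemma on acquisition decisions

In Appendices A.3 and A.4 we use distributions with

$$
z\in[0,1],\qquad
\Pr(y=1\mid x,z)=z,\qquad
\mathbb E[z\mid x]=1/2.
$$

Every benchmark classifier reports the true posteriors $f_1=1/2$ and $f_2=z$. Let $\nu_x$ be the law of $z$ given $x$.

**Lemma A.2.** *Let $a\in\{0,1\}$ be the plug-in acquisition decision for $(w,c)$. For every benchmark rule $r$,*

$$
\mathbb E\big[(r(x)-a)(G_w(\nu_x)-c)\big]\le\operatorname{Reg}(F).
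\tag{7}
$$

*If $r^*(x)=\mathbb 1[G_w(\nu_x)>c]$ is a benchmark rule, then*

$$
\mathbb E\big[|G_w(\nu_x)-c|\,\mathbb 1[a\ne r^*(x)]\big]\le\operatorname{Reg}(F).
\tag{8}
$$

*Proof.* Given $x$, the forecaster's randomness is independent of $(z,y)$. Its reports cannot improve on the true posteriors, so

$$
R_\tau(F)\ge L_w(1/2)-\mathbb E\big[a\,(G_w(\nu_x)-c)\big].
$$

The same expression, with $r$ in place of $a$, equals the benchmark's risk. Subtracting gives (7). Taking $r=r^*$ gives (8). ∎

### A.3 Proof of Theorem 4.2

Take $x\in\mathbb N$ and the benchmark rules $r(x)=\mathbb 1[x\le t]$, for $t\ge0$. The associated sets are half-lines and quadrants, so the dimension is at most $2$.

Suppose the theorem fails. Then, along a subsequence, there are learners with worst-case expected regret at most $\varepsilon=o(n^{-2/5})$. Choose integers $k\to\infty$ with $n/k^5\to0$ and $\varepsilon k^2\to0$. Put

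$$
h=\frac1{12k},\qquad
u_i=(3i-1)h,\qquad
\alpha=\frac1{32},\qquad
\Delta=\frac{120}{\alpha}h^2.
$$

Note that $\varepsilon=o(h^2)$.

**The tasks.** For $s\in[-1,1]^k$, define

$$
w^s=\delta_{1/2}+h\sum_{j=1}^k\Big[(1+s_j)\delta_{u_j-h}+2(1-s_j)\delta_{u_j}+(1+s_j)\delta_{u_j+h}\Big].
$$

This is a nonnegative measure of mass $4/3$. By (2),

$$
G_{w^s}(\mu)=G_{w^0}(\mu)+h^2\sum_js_jA_j(\mu),
\tag{9}
$$

where

$$
A_j(\mu)=\frac{\kappa_\mu(u_j-h)-2\kappa_\mu(u_j)+\kappa_\mu(u_j+h)}h
=\langle\mu-\delta_{m(\mu)},\Lambda_j\rangle
$$

and $\Lambda_j(p)=(1-|p-u_j|/h)_+$. These tent functions have disjoint supports. Hence every forecast satisfies

$$
\sum_j|A_j(\mu)|\le2.
\tag{10}
$$

**The distributions.** Let $x$ be uniform on $\{1,\dots,k\}$. The law $\nu_i$ puts mass $\alpha$ on each of $u_i$ and $1-u_i$, mass $b_i$ on each of $1/4$ and $3/4$, and the rest on $1/2$. Then

$$
\kappa_{\nu_i}(\theta)=\alpha(\theta-u_i)_+\quad\text{for }\theta\le\tfrac14,
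\qquad
\kappa_{\nu_i}(\tfrac12)=\alpha(\tfrac12-u_i)+\tfrac14b_i.
\tag{11}
$$

It follows that $G_{w^0}(\nu_i)=e_i+b_i/4$, where $e_i\in[0,\alpha]$ does not depend on $b_i$.

For hidden signs $\sigma\in\{-1,1\}^k$, choose

$$
b_i=\tfrac14-4e_i+4\Delta\sigma_i.
$$

For large $k$, all five masses are at least $1/32$. Since $A_j(\nu_i)=\alpha\mathbb 1[j=i]$, we obtain

$$
G_{w^s}(\nu_i)=\tfrac1{16}+\Delta\sigma_i+\alpha h^2s_i.
\tag{12}
$$

Draw $\sigma$ uniformly, train the learner, and draw a fresh uniform input $X$. Let $\mu$ be the forecast at $X$, and let $\sigma'$ be $\sigma$ with coordinate $X$ flipped.

Flipping one sign changes the law of one example by $O(\Delta^2/k)$ in Kullback–Leibler divergence. By Pinsker's inequality, the laws of $(\mu,X,\sigma)$ and $(\mu,X,\sigma')$ are within total variation distance

$$
O\big(\Delta\sqrt{n/k}\big)=o(1).
\tag{13}
$$

**Step 1: the forecast identifies the input.** For a task $w=\delta_\theta$ with $\theta\le1/4$, the true gain in (11) is nonincreasing in $x$. The optimal acquisition rule is therefore in the benchmark.

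Apply (8) to the tasks $(\delta_{u_i+h},\alpha h/2)$ and $(\delta_{u_i},\alpha h/8)$. This gives

$$
\Pr\big(X=i,\ \kappa_\mu(u_i+h)\le\alpha h/2\big)\le\frac{2\varepsilon}{\alpha h},
$$

$$
\Pr\big(X=i,\ \kappa_\mu(u_i)>\alpha h/8\big)\le\frac{8\varepsilon}{\alpha h}.
$$

Summed over $i$, these probabilities are $O(k\varepsilon/h)=o(1)$. Since $\kappa_\mu\ge0$, with probability $1-o(1)$ we have

$$
A_X(\mu)\ge\alpha/4.
\tag{14}
$$

**Step 2: the forecast gain for $w^0$ is nearly constant.** By (13), any bounded function $a$ of $(\mu,X)$ satisfies $\mathbb E[a\sigma_X]=o(1)$.

For the task $(w^0,1/16+h^2)$, compare with never acquiring. Equations (7) and (12) give

$$
h^2\,\mathbb Ea\le\varepsilon+\Delta\,\mathbb E[a\sigma_X]=o(h^2).
$$

For the task $(w^0,1/16-h^2)$, comparison with always acquiring similarly gives $\mathbb E(1-a)=o(1)$. Thus, with probability $1-o(1)$,

$$
\big|G_{w^0}(\mu)-\tfrac1{16}\big|\le h^2.
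\tag{15}
$$

**Step 3: some user buys on the wrong inputs.** Consider the task $(w^{-\sigma},1/16+h^2U)$, where $U$ is independent and uniform on $[-3,3]$. Let $a(\mu,\sigma)$ be its acquisition probability, averaged over $U$.

When (15) holds, equations (9) and (10) give the exact formula

$$
a(\mu,\sigma)=\frac12+\frac{G_{w^0}(\mu)-1/16}{6h^2}-\frac16\sum_j\sigma_jA_j(\mu).
$$

If (14) also holds, then

$$
\sigma_X\,a(\mu,\sigma)+\sigma'_X\,a(\mu,\sigma')=-\frac{A_X(\mu)}3\le-\frac\alpha{12}.
$$

By (13), the two terms on the left have the same expectation up to $o(1)$. Therefore

$$
\mathbb E[\sigma_X\,a(\mu,\sigma)]\le-\frac\alpha{24}+o(1).
$$

By (12), this user's expected net gain from acquisition is at most

$$
\Delta\Big(-\frac\alpha{24}+o(1)\Big)+4h^2=-(1-o(1))h^2.
$$

Comparison with never acquiring gives $\varepsilon\ge(1-o(1))h^2$. This contradicts $\varepsilon=o(h^2)$. ∎

### A.4 Proof of Theorem 5.1

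The benchmark rules are $0,1,x_1,\dots,x_k$, where subscripts now denote coordinates of $x$. Suppose a learner guarantees expected regret at most $\varepsilon=k^{-7}$. Put

$$
h=\frac1{2(k+1)},\qquad
\theta_j=(2j+1)h\quad(0\le j\le k),\qquad
\lambda=\frac1{32k^2},\qquad
\eta=\frac\lambda5.
$$

Convert an example $(x,b)$ as follows. Write $x_0=b$, and draw $J$ uniformly from $\{0,\dots,k\}$. Set $z=\theta_J\pm hx_J$ with a fair random sign, and draw $y\sim\operatorname{Bernoulli}(z)$. The learner receives $(x,z,y)$, where $x$ does not include $x_0$.

We have $\mathbb E[z\mid x]=1/2$. For $i\ne j$, the function $(\theta_j-\cdot)_+$ is affine on $[\theta_i-h,\theta_i+h]$. Consequently,

$$
\kappa_{\nu_x}(\theta_j)=a_j+h^2\,\mathbb E[x_j\mid x],
$$

where $a_j$ is the known value of $\kappa(\theta_j)$ for the uniform law on $\theta_0,\dots,\theta_k$.

For the learned forecast $\mu$ at a fresh $x$, put $v_j=(\kappa_\mu(\theta_j)-a_j)/h^2$. Call the forecast *exceptional* unless

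$$
|v_0-\tfrac12|\le\eta
\qquad\text{and}\qquad
|v_j-x_j|\le\eta\quad(1\le j\le k).
$$

**Null case.** For every task $(\delta_{\theta_j},c)$, the optimal rule is in the benchmark. Apply (8) with $c=a_j+h^2t$. For $j\ge1$, use $t\in\{\pm\eta,\,1\pm\eta\}$. For $j=0$, use $t=1/2\pm\eta$. If a price is negative, (8) holds trivially because both the true and forecast gains are nonnegative.

An exceptional forecast makes a wrong decision, with margin $h^2\eta$, in one of these tasks. Hence

$$
\Pr(\text{exceptional})\le\frac{4(k+1)\varepsilon}{h^2\eta}=O(k^{-2}).
$$

**Planted case.** Let $m=|S|$ and $N(x)=\sum_{j\in S}x_j$. For $1\le t\le m$,

$$
\mathbb E\big[\chi_S\,\mathbb 1[N\ge t]\big]=(-1)^t\,2^{-m}\binom{m-1}{t-1}.
$$

The sum over odd $t$ is at most $-1/4$. Fix a $t$ for which this expectation is at most $-1/(4k)$. Consider the task

$$
w=\delta_{\theta_0}+\lambda\sum_{j\in S}\delta_{\theta_j},
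\qquad
c=a_0+\lambda\sum_{j\in S}a_j+h^2\big(\tfrac12+\lambda(t-\tfrac12)\big).
$$

For a nonexceptional forecast, $(G_w(\mu)-c)/h^2$ is within $\eta(1+\lambda k)<\lambda/2$ of $\lambda(N-t+1/2)$. The user therefore acquires exactly when $N\ge t$.

The true net gain from acquiring is

$$
h^2\big(\tfrac14\chi_S+\lambda(N-t+\tfrac12)\big).
$$

Comparing with never acquiring in (7), we obtain

$$
-\frac{\varepsilon}{h^2}\le-\frac1{16k}+\frac14\Pr(\text{exceptional})+\lambda k.
$$

Thus $\Pr(\text{exceptional})\ge1/(9k)$ for large $k$.

**Distinguishing the cases.** Repeat training and testing independently $100k$ times, and answer "planted" if any forecast is exceptional. The error probability is $O(1/k)$ in the null case and at most $e^{-100/9}$ in every planted case. An efficient learner would therefore violate the noisy parity assumption.

For statistical queries we use the standard parity argument [Kearns, 1998]. After averaging over the conversion, each query is a function $\phi(x,b)\in[-1,1]$. Its planted and null expectations differ by

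$$
\tfrac14\,\mathbb E\big[\chi_S(x)(\phi(x,1)-\phi(x,0))\big].
$$

By Parseval's identity, this exceeds a tolerance $\gamma$ in absolute value for at most $\gamma^{-2}$ sets $S$.

Let the oracle return the null expectation whenever that is a valid answer. There are superpolynomially many admissible sets $S$ and only polynomially many queries. So, for some $S$, the null and planted runs agree except with probability $k^{-\omega(1)}$. This contradicts the gap of order $1/k$ in the probability of an exceptional forecast. ∎

### A.5 Proof of Theorem 5.2

Suppose a learner guarantees expected regret at most $\varepsilon=k^{-4}$. Put $\lambda=1/(4k)$ and $c^*=(1+\lambda)/8$.

From $(x,b)$, draw an independent fair label $y$. Let $z_j$ reveal $y$ with probability $(b+\lambda x_j)/2$, and be blank otherwise. The benchmark consists of never buying and, for each $j$, buying $z_j$ exactly when $x_j=1$. Each benchmark classifier predicts the revealed label if there is one, and $0$ otherwise.

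Without a revealed label, every classifier has error $1/2$. Hence the net gain from buying $z_j$ at price $c^*$ is at most

$$
\frac{\mathbb E[b\mid x]-1/2}{4}+\frac{\lambda(2x_j-1)}8,
\tag{16}
$$

and the benchmark classifiers attain this value.

Call the router's output at $x$ *exceptional* if $\mathbb 1[g_j(x)>c^*]\ne x_j$ for some $j$.

**Null case.** Give feature $j$ price $c^*$ and all other features price $1$. The router buys exactly when $g_j(x)>c^*$. By (16), each disagreement with benchmark rule $j$ costs at least $\lambda/8$. A union bound gives

$$
\Pr(\text{exceptional})\le\frac{8k\varepsilon}{\lambda}=\frac{32}{k^2}.
$$

**Planted case.** Give the features in $S$ price $c^*$ and all others price $1$. On a nonexceptional output, the router buys some feature exactly when $\sum_{j\in S}x_j\ge1$. Since $|S|=\lfloor\log_2k\rfloor$,

$$
\mathbb E\Big[\chi_S\,\mathbb 1\Big[\sum_{j\in S}x_j\ge1\Big]\Big]=-2^{-|S|}\le-\frac1k.
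$$

Using (16) and comparing with never buying,

$$
-\varepsilon\le-\frac1{16k}+\frac1{16}\Pr(\text{exceptional})+\frac\lambda8.
$$

Therefore $\Pr(\text{exceptional})\ge1/(2k)-16\varepsilon$, which exceeds $1/(9k)$ for large $k$.

The distinguisher of Appendix A.4 now applies. Its statistical query argument also applies, because $\binom{k}{\lfloor\log_2k\rfloor}$ is superpolynomial in $k$. ∎
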